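# A NOTE ON RECOVERING THE LIKELIHOOD FROM NEIGHBORHOODS IN BAYESIAN INFERENCE

Claude

*Autonomous unpublished manuscript*

Krasker's (1984) guideline for approximating a nonparametric prior assumes that the likelihood, averaged over a shrinking neighborhood of a distribution, tends to the likelihood of that distribution. We show that for every metric inducing weak convergence on the continuous densities on $[0,1]$, this assumption fails at every sample for a typical prior. "Typical" refers to Baire category among priors under which the supremum of the density has all moments. On a suitable family of smooth densities with the Kolmogorov metric, the averages can even converge to a wrong limit at almost every sample, while Krasker's other assumptions hold. Given a nonincreasing sequence $b_n$ in $(0,1]$, a prior of this last kind can assign mass at least $b_n^n$ to every neighborhood of radius $2^{-n}$ if and only if $\sum b_n<\infty$.

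*Key words and phrases.* Nonparametric priors, approximation of priors, differentiation of measures, small-ball probabilities, Baire category.

**0. Introduction.** Two priors can be weakly close and still lead to very different posteriors. Krasker (1984) found a safeguard. The approximating prior should be confined to a set $Z$ of high posterior probability on which the density of the data $x$, given a $\delta$-neighborhood of the parameter $\omega$, tends uniformly to the likelihood $p(x\mid\omega)$. To obtain such sets he assumed that the convergence takes place for almost every $\omega$. This is his condition (A2), and he expected it to hold for the true prior even when the parameter ranges over all continuous distributions.

It is natural to try to remove the assumption. One might hope that a well-chosen metric makes it automatic. Failing that, one might hope that it follows from Krasker's other conditions, at least along a sequence of radii, which is all his argument needs. Propositions 1 and 2 rule out these two improvements. Proposition 3 shows that the example in Proposition 2 puts as much prior mass on small neighborhoods as any such example can.

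Later work on perturbed priors includes the brittleness results of Owhadi, Scovel and Sullivan (2015) and the stability bounds of Sprungk (2020). The results closest to ours, however, concern differentiation of measures. Preiss (1983) characterized the complete separable metric spaces in which every measure differentiates every integrable function; see Rigot (2018). Preiss, Riss and Tišer (2021) constructed a Gaussian measure on Hilbert space and a set of positive measure whose density is zero everywhere. Wang, Yu, Zhang, Zhang and Zhao (2026) determined which Gaussian measures on Hilbert space obey the density theorem. In the counterexamples of this literature, the function is chosen to suit the measure. Here it must be the likelihood, and one prior must serve for all, or almost all, samples.

In the positive direction, Käenmäki, Rajala and Suomala (2016, Remark 2.4 and Example 5.6) showed that in a doubling space the density theorem can fail, but always holds along a sequence of radii depending on the point. Their argument uses radii at which the measure is doubling. These exist when small balls have mass at least a power of the radius, which corresponds to constant $b_n$. Proposition 3 needs no such radii, and covers every sequence with $\sum b_n=\infty$.

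**I. Setup and notation.** Let $(\Omega,d)$ be a separable metric space indexing densities $p(\cdot\mid\omega)$, and let $P$ be a Borel prior. For a sample $x=(x_1,\dots,x_m)$ put $p(x\mid\omega)=\prod_i p(x_i\mid\omega)$. Write $N_\delta(\omega)$ for the open ball of radius $\delta$, and set

$$p(x\mid A)=\frac1{P(A)}\int_A p(x\mid\omega)\,dP(\omega),\qquad p(x)=p(x\mid\Omega).\tag{1.1}$$

The posterior is denoted by $P_x$. For a given $x$, Krasker's conditions are as follows.

(A1) Every ball has positive prior probability.

(A2) $p(x\mid N_\delta(\omega))\to p(x\mid\omega)$ as $\delta\to0$, for $P$-almost every $\omega$.

(A3) For each $\delta$, the function $\omega\mapsto p(x\mid N_\delta(\omega))$ is bounded and Lipschitz.

(A4) $p(x)>0$.

His result concerns a set $Z$ with $P_x(Z)\ge1-\varepsilon$ on which the convergence in (A2) is uniform. Any prior carried by $Z$ and close enough to $P(\cdot\mid Z)$ then has a posterior within $2\varepsilon$ of $P_x$, both distances being Prohorov distances.

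Our examples do not contradict that result. Nor do they show that good approximating priors fail to exist: if $0<p(x)<\infty$, Lusin's theorem gives a set of high posterior probability on which the likelihood is bounded and continuous, and that suffices. What fails is the criterion for recognizing such a set from the neighborhood averages.

**II. Typical priors.** In this section $\Omega$ is the set of all continuous probability densities on $[0,1]$, and $\|\cdot\|$ is the supremum norm. Let $\mathscr P$ be the set of priors with $\int\|\omega\|^k\,dP<\infty$ for every $k$. Convergence in $\mathscr P$ means weak convergence relative to $\|\cdot\|$, together with convergence of these moments. Equivalently, it means convergence in the Wasserstein distance of every order. Thus $\mathscr P$ is completely metrizable, and the finitely supported priors are dense in it (Villani, 2009, Theorems 6.9 and 6.18). A subset is *residual* if it contains a countable intersection of dense open sets. This way of describing typical priors follows Freedman (1965).

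The metrics $d$ below are continuous for $\|\cdot\|$. By the Lusin–Souslin theorem they have the same Borel sets as $\|\cdot\|$.

**PROPOSITION 1.** *(a) Let $d$ be any metric on $\Omega$ such that weak convergence of distributions implies convergence in $d$. For a residual set of $P\in\mathscr P$, conditions (A1) and (A4) hold for all samples, and $P$-almost every $\omega$ satisfies*

$$\liminf_{\delta\to0}p(x\mid N_\delta(\omega))=0<p(x\mid\omega)\tag{2.1}$$

*simultaneously for all samples $x$ of all sizes.*

*(b) Suppose only that convergence in total variation implies convergence in $d$. Then the same holds for each fixed sample $x$, with a residual set depending on $x$.*

Part (a) covers the Prohorov, Lévy, Kolmogorov and Wasserstein metrics, and part (b) adds the Hellinger and total variation metrics. For these priors and samples, every set $Z$ on which the convergence in (A2) holds has posterior probability zero. We make no claim here about (A3), which is taken up in the next section.

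The proof uses a familiar link between dimension and the overlap of balls (compare Nagata, 1964).

**LEMMA 1.** *Let $f\in\Omega$ be strictly positive, and let $\ell\ge2$ and $\eta>0$. There are strictly positive densities $c,s_1,\dots,s_\ell$ within $\eta$ of $f$ in norm, and a radius $r<\eta$, such that*

$$d(s_i,c)<r<d(s_i,s_j)\qquad(i\ne j).\tag{2.2}$$

**PROOF.** For small $a$, the functions $f(t)+\sum_{i<\ell}a_i\cos 2\pi it$ with $|a_i|\le a$ form an $(\ell-1)$-dimensional cube of strictly positive densities within $\eta$ of $f$. By compactness, $d$ induces the usual topology on this cube. Choose $\rho<\eta$ so that opposite faces are more than $2\rho$ apart. Take a maximal subset of the cube with mutual distances at least $\rho$. It is finite, and the open $\rho$-balls about its points cover the cube.

Lebesgue's covering theorem says that if finitely many open sets cover an $(\ell-1)$-cube, and none meets two opposite faces, then some point lies in $\ell$ of them. (See Hurewicz and Wallman, 1941, Chapter IV, for closed covers; an open cover can be shrunk to a closed one.) Let $c$ be such a point and let $s_1,\dots,s_\ell$ be the centers of balls containing it. Take $r$ slightly smaller than $\rho$. $\square$

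**PROOF OF PROPOSITION 1.** We begin with (a). Call $\omega$ *$k$-bad for $P$* if, for every sample $x$ of size at most $k$, some $\delta<1/k$ has $P(N_\delta(\omega))>0$ and $p(x\mid N_\delta(\omega))<1/k$. Let $\mathscr G_k$ consist of the priors for which some norm-open set of probability greater than $1-2^{-k}$ contains only $k$-bad points. We will show that the interior of $\mathscr G_k$ is dense.

Let $Q$ be carried by finitely many strictly positive densities. Such priors are dense in $\mathscr P$. Put $R=4(1+\max\|f\|)$, the maximum being over the atoms $f$ of $Q$, and let $\ell$ be large. Apply Lemma 1 to each atom $f$, obtaining $c,s_i,r$. Apply it again to each $s_i$, obtaining $c_i,s_{ij},r_i$. We suppress the dependence on $f$, and call the $s_{ij}$ *leaves* and $c,c_i$ *centers*.

Take the first tolerance $\eta$ so small that the groups belonging to different atoms are farther apart than any of the radii. Note that (2.2) forces $c\neq s_i$. Take the second tolerance so small that $r_i$, and the $d$-distances from $s_i$ to $c_i$ and $s_{ij}$, are negligible compared with $d(s_i,c)$ and with the margins in (2.2). We can thus arrange that all radii are below $1/k$, that all points are within $1/\ell$ of their atom in norm, and that each leaf $s_{ij}$ has the following property.

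($*$) Among all leaves and centers, those in $N_r(s_{ij})$ are $c,c_i,s_{i1},\dots,s_{i\ell}$, and those in $N_{r_i}(s_{ij})$ are $c_i,s_{ij}$. None is at distance exactly $r$ or $r_i$ from $s_{ij}$.

Now let $g_\pm(t)=\max(\pm\sin2\pi\lambda t,0)$. Replace each $c$ by $cg_+/\int cg_+$, and each $c_i$ by $c_ig_-/\int c_ig_-$. As $\lambda\to\infty$ the denominators tend to $1/\pi$, and the new centers converge weakly to the old ones. For large $\lambda$, therefore, ($*$) still holds and all norms are at most $R$.

Define $Q'$ by dividing the mass of each atom among its leaves and centers, in the proportions

$$\ell^{-1/2}\ \text{ for } c,\qquad \ell^{-3/2}\ \text{ for each } c_i,\qquad \ell^{-2}\ \text{ for each } s_{ij}.$$

The centers have total mass at most $2\ell^{-1/2}$, so $Q'\to Q$ in $\mathscr P$ as $\ell\to\infty$. On the other hand, $c$ has conditional probability at least $1-2\ell^{-1/2}$ in the first ball of ($*$), and so does $c_i$ in the second.

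For any sample, $g_+(x_1)=0$ or $g_-(x_1)=0$. Hence the likelihood vanishes at $c$ or at $c_i$. If the sample size is at most $k$, one of the two balls therefore has average likelihood at most $2\ell^{-1/2}R^k$. For large $\ell$ this is below $1/(2k)$, and the leaves have mass greater than $1-2^{-k}$.

To see that $Q'$ is interior to $\mathscr G_k$, surround its atoms by small disjoint norm-open balls. Make them so small that the distance comparisons in ($*$) hold for arbitrary points of the respective balls. Also require that each likelihood for a sample of size at most $k$ vary by less than $1/(4k)$ on each ball. As $P\to Q'$, the masses of these balls converge to those of the atoms, and the integral of $1+\|\omega\|^k$ outside them tends to zero. So, for $P$ near $Q'$ and $\omega$ in the ball surrounding a leaf, the two averages differ from those just computed by less than $1/(2k)$, uniformly in $x$. Thus $P\in\mathscr G_k$.

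It follows that $\bigcap_k\mathscr G_k$ is residual. For a prior in this set, the Borel–Cantelli lemma shows that almost every $\omega$ is $k$-bad for all large $k$. This gives the equality in (2.1).

For each nonempty $O$ in a countable base of the norm topology, $\{P:P(O)>0\}$ is open and dense. So is $\{P:P(\min_t\omega(t)>0)>1-1/k\}$. Intersecting with these sets gives (A1), (A4) and the inequality in (2.1).

For (b), define $k$-badness using only the fixed sample, with $k$ at least its size. Use $g_+(t)=g_-(t)=\min(1,\lambda|t-x_1|)$. The new centers now converge to the old ones in total variation, and the rest of the proof is unchanged. $\square$

**III. Convergence to the wrong likelihood.** Proposition 1 leaves open the possibility that (A3), or a careful choice of radii, would recover the likelihood. We now exclude both. In this section $d$ is the Kolmogorov metric, that is, the supremum distance between distribution functions.

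**PROPOSITION 2.** *Let $1\ge b_1\ge b_2\ge\dots>0$ with $\sum b_n<\infty$, and let $0<\varepsilon<1$. There are a family $\Omega$ of strictly positive $C^\infty$ densities on $[0,1]$ and a prior $P$ on it with the following properties.*

*(i) For all $\omega\in\Omega$ and $n\geq1$,*

$$P(N_{2^{-n}}(\omega))\ge b_n^{\,n}.\tag{3.1}$$

*(ii) For Lebesgue-almost every sample $x$ of each size, (A1), (A3) and (A4) hold, and for every $\omega\in\Omega$ the limit*

$$q(x\mid\omega)=\lim_{\delta\to0}p(x\mid N_\delta(\omega))$$

*exists and is strictly smaller than $p(x\mid\omega)$.*

*(iii) There is a set $A\subset\Omega$ such that, for all single observations $x$ outside a set of Lebesgue measure at most $\varepsilon$,*

$$P_x(A)\le\varepsilon,\qquad \lim_{\delta\to0}\frac{\int_Ap(x\mid N_\delta(\omega))\,dP}{\int_\Omega p(x\mid N_\delta(\omega))\,dP}\ge1-\varepsilon .$$

For the samples in (ii), only the empty set meets Krasker's criterion, whatever sequence of radii is used. By (iii), the error does not cancel in Bayes' rule: the averages lead to a stable posterior that is nearly singular to the true one.

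The metric space in the proof is a product of stars, a device that goes back to Davies (1971) and Preiss (1983). The additional work is to realize it exactly by distribution functions, in such a way that the center of each star lowers the density at nearly every point.

**PROOF.** *The prior.* Replacing $b_n$ by $\max(b_n,n^{-2})$, we may assume $b_n\ge n^{-2}$. Put $\gamma=\varepsilon/8$, and choose $L_n\ge1$ with $L_n\to\infty$ and $\sum L_nb_n<\infty$. Take $n_0\ge2$ so large that $b_{n_0}$, $2^{-n_0}$ and $\sum_{n>n_0}L_nb_n$ are all at most $\gamma$. One more lower bound on $n_0$ is imposed below.

The parameter is a sequence $\omega=(\omega_n)_{n\ge n_0}$ with independent coordinates. Put $k_{n_0}=2$, and let $\omega_{n_0}$ equal 1 or 2 with probabilities $1-\gamma$ and $\gamma$. For $n>n_0$ put $k_n=\lfloor1/(2b_n)\rfloor$. Let $\omega_n=0$ with probability $L_nb_n$, and otherwise let $\omega_n$ be uniform on $\{1,\dots,k_n\}$.

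Every possible value of $\omega_n$ has probability at least $b_n$. For $n>n_0$, each nonzero value has probability at most $4b_n$. Let $\Omega$ be the set of sequences with finitely many zeros, which has probability one.

*The densities.* Since $k_n\le n^2/2$, there are disjoint intervals $I_{n,i}\subset(0,1)$ of length $n^{-4}$, for $n\ge n_0$ and $1\le i\le k_n$, accumulating only at 0. Fix a smooth bump with values in $[0,1]$ that equals 1 at exactly one point. Let $\varphi_{n,i}$ be its copy rescaled to $I_{n,i}$, and put $\sigma=1-\sum\varphi_{n,i}$. Let $e_{n,i}(\omega)$ be 1 if $\omega_n=i$, 0 if $\omega_n=0$, and $-1$ otherwise. Define

$$u_\omega=\sum_{n\ge n_0}2^{-n-1}\sum_{i\le k_n}e_{n,i}(\omega)\varphi_{n,i}.$$

The $j$th derivative of the $n$th term is $O(n^{4j}2^{-n})$, uniformly in $\omega$. Hence $u_\omega$ is smooth, and $|u_\omega'|\le\gamma^2$ if $n_0$ is large enough.

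For $n>n_0$ we choose a smooth function $G_n$, vanishing at 0 and 1, and a set $E_n$ of measure at most $2^{-n}$, such that

$$|G_n|\le2^{-n-2}\sigma,\qquad G_n'\ge-1,\qquad G_n'=-1\ \text{ off } E_n.\tag{3.2}$$

To construct them, note that $\sigma$ is continuous on $(0,1)$ and positive off a countable set. It is therefore bounded away from zero on some finite union of disjoint closed intervals of total length at least $1-2^{-n-1}$. Cut these intervals into short pieces. On each piece let $G_n'=\psi-1$, where $\psi\ge0$ is smooth, has mean one, equals 1 near the endpoints, and vanishes on all but a fraction $2^{-n-1}$ of the piece. Let $G_n=0$ at the endpoints and off the pieces. On each piece $|G_n|$ is at most its length, so (3.2) holds if the pieces are short enough.

Put $\alpha_1(\omega)=1-3\gamma^2$ if $\omega_{n_0}=1$, and $\alpha_j(\omega)=\gamma^22^{-j}$ in all other cases. If the zeros of $\omega$ are at $n_1<\dots<n_z$, define

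$$F_\omega(t)=t+u_\omega(t)+\sum_{j=1}^z\alpha_j(\omega)G_{n_j}(t).\tag{3.3}$$

Then $F_\omega(0)=0$, $F_\omega(1)=1$, and $F_\omega'\ge1-\gamma^2-\sum_{j\ge1}\alpha_j>0$. We take $p(t\mid\omega)=F_\omega'(t)$.

*The neighborhoods.* Suppose $\omega$ and $\omega'$ first differ at coordinate $n$. Let $D=2^{-n-1}$ if one of $\omega_n,\omega_n'$ is zero, and $D=2^{-n}$ otherwise. We claim that $d(\omega,\omega')=D$.

The bumps have disjoint supports, so $|u_\omega-u_{\omega'}|\le D(1-\sigma)$, with equality at the peak of some $\varphi_{n,i}$. The coefficients of $G_m$ in (3.3) agree for $m<n$ and differ by at most 1 for $m\ge n$. By (3.2), those terms contribute at most $2^{-n-1}\sigma\le D\sigma$ to $|F_\omega-F_{\omega'}|$. Since $\sigma$ vanishes at the peaks, the claim follows.

Consequently $d$ induces the product topology. For $n\ge n_0$ and $2^{-n-1}<\delta\le2^{-n}$,

$$N_\delta(\omega)=\{\omega':\ \omega_m'=\omega_m\text{ for }m<n,\text{ and either }\omega_n'=\omega_n\text{ or }\omega_n\omega_n'=0\}.\tag{3.4}$$

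For $\delta>2^{-n_0}$ the neighborhood is all of $\Omega$. The set (3.4) has probability at least $b_{n_0}\cdots b_n\ge b_n^n$. This proves (i) and (A1).

*The limit.* Almost every point of $[0,1]$ lies in only finitely many $E_n$. Let $x$ be a sample of such points. Then $p(x\mid\omega)$ is positive and bounded in $\omega$, which gives (A4). By (3.4), $p(x\mid N_\delta(\omega))$ depends only on the coordinates of $\omega$ up to $n$. It thus takes finitely many values, and points where it differs are at least $2^{-n-1}$ apart. This gives (A3).

Fix $\omega$, with $z$ zeros, and let $n$ be large. Conditionally on (3.4), the probability that $\omega'_n=0$ and that $\omega'$ has no later zero is at least

$$\frac{L_n}{L_n+4}\Big(1-\sum_{m>n}L_mb_m\Big),$$

which tends to 1. For such $\omega'$, (3.2) and (3.3) give

$$p(x_i\mid\omega')=p(x_i\mid\omega)-\alpha_{z+1}(\omega)+O(n^42^{-n}).$$

Since the likelihood is bounded,

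$$q(x\mid\omega)=\prod_i\big(p(x_i\mid\omega)-\alpha_{z+1}(\omega)\big).\tag{3.5}$$

Each factor is at least $1-\gamma^2-\sum_{j\geq1}\alpha_j>0$, and (ii) follows.

For (iii), take $A=\{\omega_{n_0}=2\}$, so that $P(A)=\gamma$. Let $x$ be a single observation outside $\bigcup E_n$, a set of measure at most $\gamma$. Then $p(x\mid\omega)\le1+\gamma^2$ for all $\omega$. Moreover $p(x\mid\omega)\ge1-\gamma^2$ when $\omega$ has no zeros, an event of probability at least $1-\gamma$. Hence $P_x(A)\le2\gamma$.

By (3.5), however, $q\ge1-2\gamma^2$ on $A$ and $q\le4\gamma^2$ off $A$. By bounded convergence, the limit in (iii) is at least $1-4\gamma/(1-2\gamma^2)\ge1-\varepsilon$. $\square$

The densities with no zero coordinate carry prior mass at least $1-\gamma$, lie within $\gamma^2$ of the uniform density, and share a Lipschitz constant. So the failure persists on the bounded Lipschitz classes that Krasker suggested for $Z$. It is caused by the neighbors of these densities.

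**IV. The prior mass needed for recovery.** We return to an arbitrary separable metric space, and show that the summability of $b_n$ cannot be relaxed. Let

$$\Omega_\infty=\Big\{\omega:\ \sum_{n\ge1}P(N_{2^{-n}}(\omega))^{1/n}=\infty\Big\}.$$

**PROPOSITION 3.** *Assume (A1), and let $f$ be $P$-integrable. For $P$-almost every $\omega\in\Omega_\infty$,*

$$\liminf_{\delta\to0}\frac1{P(N_\delta(\omega))}\int_{N_\delta(\omega)}|f-f(\omega)|\,dP=0.\tag{4.1}$$

Take $f=p(x\mid\cdot)$ with $p(x)<\infty$. If (3.1) holds and $\sum b_n=\infty$, then for almost every $\omega$ the likelihood is a limit point of its neighborhood averages. For nonincreasing $b_n$ in $(0,1]$, therefore, the bound (3.1) excludes wrong limits exactly when $\sum b_n=\infty$. For instance, mass $(n\log n)^{-n}$ for large $n$ is enough, while mass $(n\log^\beta n)^{-n}$ is not enough for any $\beta>1$. The radii in (4.1) may depend on $\omega$, and (A2) itself is not asserted.

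The series has the form of Carleman's (1926) test for quasi-analyticity, and the weights in (4.4) below come from the usual proof of Carleman's inequality. We also use a greedy allocation in the spirit of Hoffman, Holroyd and Peres (2006), and we divide by the mass of an enlarged ball, as do Nazarov, Treil and Volberg (1998).

**LEMMA 2.** *Let $\nu$ be a finite measure, $c\ge0$ a bounded measurable function, and $r>0$. There is a measure on $\{(y,\omega):d(y,\omega)<r\}$ with first marginal $\nu'\le\nu$ and second marginal $hP$, where $0\le h\le c$, such that*

$$(\nu-\nu')(N_r(\omega))=0$$

*for $P$-almost every $\omega$ with $h(\omega)<c(\omega)$.*

**PROOF.** Enumerate the pairs $(U_i,W_i)$ from a countable base for which $d<r$ on $U_i\times W_i$. Begin with the remainders $\alpha=\nu$ and $\beta=cP$. At step $i$, if $\alpha(U_i)$ and $\beta(W_i)$ are both positive, allocate the measure

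$$\frac{\alpha|_{U_i}\otimes\beta|_{W_i}}{\max(\alpha(U_i),\beta(W_i))}$$

and subtract its marginals from $\alpha$ and $\beta$. From then on, $\alpha(U_i)=0$ or $\beta(W_i)=0$. The sum of all the allocations is the required measure. The final remainders are $\alpha=\nu-\nu'$ and $\beta=(c-h)P$.

Almost every $\omega$ with $h(\omega)<c(\omega)$ lies in no $\beta$-null $W_i$. For such an $\omega$ and any $y\in N_r(\omega)$, some pair has $y\in U_i$ and $\omega\in W_i$, and then $\alpha(U_i)=0$. Thus countably many $\alpha$-null sets cover $N_r(\omega)$. $\square$

**LEMMA 3.** *Assume (A1). For every finite measure $\nu$,*

$$P\Big\{\omega\in\Omega_\infty:\ \liminf_{\delta\to0}\frac{\nu(N_\delta(\omega))}{P(N_\delta(\omega))}>4\Big\}\le\nu(\Omega).$$

**PROOF.** Write $B_s=N_{2^{-s}}(\omega)$ and $V(s)=P(B_s)$. Fix $s_0$, and let $M$ be the set of $\omega$ such that $\nu(B_s)\ge4V(s)$ for all $s\ge s_0$. This set is measurable, since masses of open balls are lower semicontinuous in the center and left continuous in the radius. It suffices to prove $P(M\cap\Omega_\infty)\le\nu(\Omega)$, for we can then let $s_0\to\infty$.

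*Allocation.* Fix an integer $K$. For $k=K,K-1,\dots,1$ in turn, apply Lemma 2 to $\nu-\sum_{j>k}\nu_j$ with

$$r=2^{-k},\qquad c=\min\Big(k^{-1/2},\,1-\sum_{j>k}h_j\Big),$$

and call the resulting marginals $\nu_k$ and $h_kP$. Terms with index above $K$ are zero. The sum $h=\sum h_k$ satisfies $h\le1$ and $P(h=1)\le\int h\,dP\le\nu(\Omega)$. For almost every $\omega$ with $h(\omega)<1$, and every $n\le K$,

$$h_n(\omega)<n^{-1/2}\quad\text{implies}\quad \nu=\sum_{k\ge n}\nu_k\ \text{ on }B_n.\tag{4.2}$$

For $s\ge1$ and $n=\lfloor s\rfloor$, put

$$H(s)=\sum_{k=n}^{n+4}\frac{\nu_k(B_s)}{V(s-1)}.$$

If $y\in N_r(\omega)$, then $N_r(y)\subset N_{2r}(\omega)$. By Fubini's theorem,

$$\int\frac{\nu_k(N_r(\omega))}{P(N_{2r}(\omega))}\,dP(\omega)\le\int\!\!\int_{N_r(y)}\frac{dP(\omega)}{P(N_r(y))}\,d\nu_k(y)=\nu_k(\Omega).$$

Hence

$$\int\!\!\int_1^KH(s)\,ds\,dP\le5\nu(\Omega).\tag{4.3}$$

We claim that there is $m_0$, depending only on $s_0$, such that for almost every $\omega\in M\cap\{h<1\}$ and all integers $m_0\le m\le K$,

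$$V(m)^{1/m}\le e^{26}\theta_m,\qquad\text{where }\ \theta_m=m^{-2}\Big(1+\int_1^msH(s)\,ds\Big).\tag{4.4}$$

Fix such an $\omega$ and a large $m$ with $m^{3/4}\ge s_0$, and write $\theta=\theta_m$. We may assume $\theta\le1$ and $V(m)\ge m^{-2m}$, since otherwise (4.4) is immediate.

*One step.* Let $s\in[m^{3/4},m]$, $n=\lfloor s\rfloor$, $r=2^{-s}$ and $J=\lceil\log_2m\rceil$. Suppose $h_n(\omega)<n^{-1/2}$. We estimate $\nu(B_s)$ using (4.2). The $k$th allocation moves mass by less than $2^{-k}$, so

$$\nu_k(B_s)\le\int_{N_{r+2^{-k}}(\omega)}h_k\,dP.$$

For $n+5\le k\le n+J+1$ we have $r+2^{-k}\le17r/16\le2^{1/8}r$ and $h_k\le m^{-3/8}$. There are at most $J$ such terms, and $Jm^{-3/8}\le m^{-1/4}$ for large $m$. For $k>n+J+1$ we have $r+2^{-k}\le(1+1/(2m))r\le2^{1/m}r$, and these $h_k$ sum to at most 1. Since $\omega\in M$,

$$4V(s)\le H(s)V(s-1)+m^{-1/4}V(s-\tfrac18)+V(s-\tfrac1m).$$

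Call $s\in[m^{3/4},m]$ *exceptional* if $h_n(\omega)=n^{-1/2}$ or $V(s-1/m)>2V(s)$. At every other $s$ in this interval,

$$V(s)\le H(s)V(s-1)\qquad\text{or}\qquad V(s)\le\theta^{1/8}V(s-\tfrac18),\tag{4.5}$$

where we have used $\theta\ge m^{-2}$.

Because $h\le1$, at most $\sqrt m$ integers $n\le m$ have $h_n(\omega)=n^{-1/2}$. Also,

$$\int_{m^{3/4}}^m\log\frac{V(s-1/m)}{V(s)}\,ds\le\frac1m\log\frac1{V(m)}\le2\log m.$$

The exceptional set therefore has length at most $\sqrt m+3\log m\le2\sqrt m$.

*Iteration.* Consider the grid of points $m-\tau-j/8$, $j\geq0$, that lie in $[m^{3/4},m]$. If $\tau$ is uniform on $[0,1/8)$, the expected sum of a nonnegative function over the grid is 8 times its integral. By Markov's inequality, some $\tau$ gives a grid with at most $48\sqrt m$ exceptional points and with $\sum sH(s)\le24m^2\theta$.

Walk down this grid from $m-\tau$, stopping on passing below $m^{3/4}$. At a nonexceptional point, step by 1 if the first inequality in (4.5) holds, and by $1/8$ otherwise. At an exceptional point, step by $1/8$ and use only $V(s)\le V(s-1/8)$. The nonexceptional steps have total length at least

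$$m-1-m^{3/4}-6\sqrt m\ge m-2m^{3/4}.$$

Let $s_1<\dots<s_L$ be the starting points of the steps of length 1. Multiplying the inequalities along the walk, and using $V\le 1$ and $\theta\le1$, gives

$$V(m)\le\theta^{\,m-2m^{3/4}}\prod_{i=1}^L\frac{H(s_i)}\theta=\theta^{\,m}\cdot\theta^{-2m^{3/4}}\cdot\prod_{i=1}^L\frac m{s_i}\cdot\prod_{i=1}^L\frac{s_iH(s_i)}{m\theta}.$$

The second factor is at most $m^{4m^{3/4}}\le e^m$ for large $m$. Since $s_i\ge i$, the third is at most $m^L/L!\le e^m$. Since $y\le e^y$, the fourth is at most $e^{24m}$. This proves (4.4).

*Summation.* For $s\ge1$ we have $\sum_{m\ge s}m^{-2}\le2/s$, and so

$$\sum_{m\le K}\theta_m\le2+2\int_1^KH(s)\,ds.$$

Let $T_K=\sum_{m=m_0}^KV(m)^{1/m}$. By (4.3), (4.4) and Markov's inequality,

$$P(M\cap\{T_K>t\})\le\nu(\Omega)+e^{26}\big(2+10\nu(\Omega)\big)/t.$$

Neither $M$ nor $T_K$ depends on the allocation, and $T_K$ increases to infinity on $\Omega_\infty$. Let $K\to\infty$, and then $t\to\infty$. $\square$

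**PROOF OF PROPOSITION 3.** Let $g$ be bounded and continuous, and let $t>0$. The averages of $|g-g(\omega)|$ over $N_\delta(\omega)$ tend to zero. The left side of (4.1) is therefore at most

$$|f(\omega)-g(\omega)|+\liminf_{\delta\to0}\frac1{P(N_\delta(\omega))}\int_{N_\delta(\omega)}|f-g|\,dP.$$

Apply Markov's inequality to the first term, and Lemma 3 with $\nu=(4/t)|f-g|P$ to the second. The subset of $\Omega_\infty$ on which the left side of (4.1) exceeds $2t$ then has probability at most $(5/t)\int|f-g|\,dP$. Bounded continuous functions are dense in $L^1(P)$, so this probability is zero for every $t>0$. $\square$
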